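# Undecided State Dynamics with Stubborn Agents: Exact Winning Probability and Tight Convergence Time for Two Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-opinion Undecided State Dynamics with stubbornness $p$, an agent with Opinion 1 ignores an encounter with Opinion 2 with probability $p$. For constant $p$ and initial supports $x_1,x_2$ linear in the population size $n$, Berenbrink, Biermeier and Hahn found a phase transition at $p\approx 1-x_1/x_2$. They bounded the convergence time near this threshold by $O(n\log^2 n)$ interactions and asked whether the second logarithm is necessary. We show that it is not, and we remove their restrictions on the parameters.

For every $p\in[0,1]$ and every configuration containing both opinions, we give the winning probability exactly and the expected convergence time up to an absolute constant factor. With high probability the process converges within $O(n\log n/(1-p+1/n))$ interactions, which is optimal in the worst case for every $p$. If $x_1=\Omega(n)$, the bound improves to $O(n\log n)$. For constant $p<1$ and linear supports, we also obtain the joint limit law of the winner and the convergence time.

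## 1 Introduction

We study consensus between two opinions in the population protocol model, where $n$ anonymous agents interact in uniformly random pairs. The *undecided state dynamics* (USD) solves this problem with one extra state. An agent that meets the opposite opinion gives up its own, and an agent without an opinion copies the next one it sees.

Berenbrink, Biermeier and Hahn [5] introduced a variant in which the supporters of Opinion 1 are *stubborn*: they withstand an encounter with Opinion 2 with probability $p$. Their main theorem assumes a constant $p>0$, initial supports $\varepsilon n\le x_1\le x_2$, and at most $n/2$ undecided agents. If $p$ differs from $p_s=1-x_1/x_2$ by $\Omega(\sqrt{\log n/n})$, it identifies the winner and gives convergence within $O(n\log n)$ interactions with high probability (w.h.p.). Closer to $p_s$, it gives $O(n\log^2 n)$ interactions and no winning probability. Their first open question is whether the process is really slower there.

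**Our Contribution.** We answer this question and strengthen the theorem in three ways.

- For every $p$ and every configuration containing both opinions, the winning probability is exactly a binomial tail.
- In the same generality, we determine the expected convergence time up to an absolute constant factor, and we prove a high-probability bound that is tight in the worst case. The time is $O(n\log n)$ w.h.p. whenever $p$ is bounded away from 1 or $x_1=\Omega(n)$. This covers the whole range of the theorem in [5].
- For constant $p<1$ and linear supports, we find the limit law of the convergence time. For example, let $p=1/2$, $x_1=n/3$ and $x_2=2n/3$. Then each opinion wins with probability $1/2+o(1)$, but Opinion 1 needs $(3+o(1))\,n\ln n$ interactions and Opinion 2 needs $(4+o(1))\,n\ln n$.

### 1.1 Related Work

**Undecided State Dynamics.** The case $p=0$ goes back to Angluin, Aspnes and Eisenstat [3] and to Perron, Vasudevan and Vojnović [13]. The former prove convergence within $O(n\log n)$ interactions w.h.p.; see also Condon et al. [7]. Our Lemma 7 uses an exponential supermartingale in the style of [3].

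For $p=0$, Perron et al. compute the error probability exactly, observe that it does not depend on the number of undecided agents, and integrate the mean-field equations. Hence the case $p=0$ of Statement 1 below is theirs, and the function $w$ in Theorem 3 extends their integration. Amir et al. [1] and Cooper et al. [8] analyze the USD with many opinions, none of which is preferred.

**Other Opinion Dynamics.** Cho et al. [6] study majority consensus in growing populations. They bound the error probability by a Beta distribution function, using a coupling with Yule processes. The same function is central here, where it satisfies an exact identity. Becker and Panagiotou [4] prove limit laws for the winner and the running time of majority-type protocols. Their protocols are synchronous and symmetric, and have no undecided state.

**Biased Opinions.** Anagnostopoulos et al. [2] and Cruciani et al. [9] establish phase transitions for majority rules with a preferred opinion. For the stubborn USD, we know of no improvement on [5]. That paper also introduces the weighted bias used below. For $p=1$ and a single stubborn agent, it bounds the time until Opinion 2 disappears by $O(n^2\log^2 n)$ w.h.p. Our results give the tight high-probability bound $O(n^2\log n)$ for this case.

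## 2 Problem Definition & Main Result

Each of $n\ge2$ agents has Opinion 1, has Opinion 2, or is undecided. A *configuration* $\mathbf x=(x_1,x_2,u)$ lists the three counts. As in [5], an *interaction* draws an initiator and a responder independently and uniformly, and only the initiator is updated.

**Undecided State Dynamics with Stubborn Agents.** An undecided initiator copies the state of the responder. An initiator with Opinion 2 that meets Opinion 1 becomes undecided. An initiator with Opinion 1 that meets Opinion 2 becomes undecided with probability $1-p$. Nothing changes otherwise.

Let $T_i$ be the number of interactions until all agents have Opinion $i$, with $T_i=\infty$ if this never happens. Opinion $i$ *wins* if $T_i<\infty$, and $T=\min\{T_1,T_2\}$ is the *convergence time*. We write

$$q=1-p,\qquad \theta=\frac{q}{1+q}\in[0,\tfrac12],\qquad s=x_1+x_2,\qquad \Delta=x_1-qx_2 .$$

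Here $\Delta$ is the weighted bias of [5], and $p-p_s=\Delta/x_2$. Let $H_k=\sum_{j=1}^k1/j$. For $s\ge1$ and $y\in[0,1]$, define

$$F_{\mathbf x}(y)=\Pr[\mathrm{Bin}(s-1,y)\ge x_1].$$

This function is identically 1 if $x_1=0$ and identically 0 if $x_2=0$. Otherwise it is the distribution function of $\mathrm{Beta}(x_1,x_2)$, whose density is

$$\beta_{\mathbf x}(y)=(s-1)\Pr[\mathrm{Bin}(s-2,y)=x_1-1]\le n. \tag{1}$$

### 2.1 Results

In the main theorem, $p$ and $\mathbf x$ may depend on $n$ arbitrarily.

**Theorem 1.** *Let $n\ge2$, let $p\in[0,1]$, and start from a configuration $\mathbf x$ with $x_1,x_2\ge1$.*

1. *Opinion 2 wins with probability exactly*
$$F_{\mathbf x}(\theta)=\Pr\Big[\mathrm{Bin}\Big(x_1+x_2-1,\ \frac{1-p}{2-p}\Big)\ge x_1\Big],$$
*and Opinion 1 wins with the remaining probability.*

2. *For every $c>0$ there is a constant $C$, depending only on $c$, such that with probability at least $1-n^{-c}$,*
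$$T\le \frac{C\,n\ln n}{q+1/n}.$$
*If $x_1\ge C\ln n$, the same holds with the denominator $q+x_1/s$.*

3. *Let $N=n-\max\{x_1,x_2\}$ and*
$$I(\mathbf x)=\int_0^1\frac{F_{\mathbf x}(y)-F_{\mathbf x}(\theta)}{y-\theta}\cdot\frac{dy}{y(1-y)+1/n}.$$
*Then $\max\{H_N,\,I(\mathbf x)/8\}\le \mathbb E[T]/n\le 3H_N+6I(\mathbf x)$.*

Let $\Phi$ be the standard normal distribution function. For $p<1$, Statement 1 implies

$$\Pr[\text{Opinion 1 wins}]=\Phi\big(\Delta/\sqrt{qs}\big)+O\big(1/\sqrt{qs}\big). \tag{2}$$

Thus, for linear supports, the transition window around $p_s$ has width $\Theta(n^{-1/2})$. For every $p$, the opinion favored by the sign of $\Delta$ loses with probability at most $e^{-\Delta^2/(2s)}$. Together with Statement 2, this gives the main theorem of [5] with $O(n\log n)$ in all three of its cases.

The next result gives the worst case for each $p$. Its second part shows that the first bound of Statement 2 is tight.

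**Corollary 2.** *For all $n\ge 2$ and $p\in[0,1]$, the maximum of $\mathbb E[T]$ over configurations containing both opinions is*
$$\Theta\Big(\frac{n\ln(2+qn)}{q+1/n}\Big),$$
*with absolute constants. Starting from $(1,n-1,0)$, we have $\Pr[T>t]\ge e^{-2(q+1/n)t/n}$ for all $t\ge0$.*

To state the limit law, let $\Lambda=2+1/q$ and

$$w(\mathbf x)=\Lambda\ln\frac sn-\frac1q\ln\frac{x_1}n-\ln\frac{x_2}n .$$

For $q<1$, let $K=\int_0^1z^{-q}(2-z)e^{-z}\,dz$. Define

$$\begin{aligned}
t_1(y)&=\Lambda\ln\frac{1-\theta}{y-\theta}+\ln\big((1+q)\,n\ln n\big)-w(\mathbf x)&&\text{for } y>\theta,\\
t_2(y)&=\Lambda\ln\frac{\theta}{\theta-y}+\frac1q\ln(Kn)-w(\mathbf x)&&\text{for } y<\theta.
\end{aligned}$$

**Theorem 3.** *Fix $p\in(0,1)$ and $\varepsilon>0$, and let $x_1,x_2\ge\varepsilon n$. Let $B\sim\mathrm{Beta}(x_1,x_2)$, and let $G$ be independent of $B$ with $\Pr[G\le g]=\exp(-e^{-g})$. As $n\to\infty$, uniformly in $t$ and $\mathbf x$,*

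$$\begin{aligned}
\Pr[T_1\le tn]&=\Pr[B>\theta,\ t_1(B)+G\le t]+o(1),\\
\Pr[T_2\le tn]&=\Pr[B<\theta,\ t_2(B)+G/q\le t]+o(1).
\end{aligned}$$

*For $p=0$ the first formula remains valid, and the law of $T_2$ follows by exchanging the opinions.*

**Corollary 4.** *Fix $p\in[0,1)$ and $\varepsilon>0$. Let $x_1,x_2\ge\varepsilon n$ and $|\Delta|\le n^{1/2+o(1)}$. With probability $1-o(1)$,*

$$\frac{T}{n\ln n}=\begin{cases}2+\dfrac1{2q}+o(1)&\text{if Opinion 1 wins,}\\[2mm] 1+\dfrac3{2q}+o(1)&\text{if Opinion 2 wins.}\end{cases}$$

**Main Idea of the Analysis.** Instead of following the weighted bias, we follow the whole distribution $\mathrm{Beta}(x_1,x_2)$. When an undecided agent adopts an opinion, the supports perform a step of a Pólya urn, which preserves this distribution on average. The interactions that create undecided agents act on it, on average, exactly as a dilation around $\theta$.

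Consequently, one Beta variable encodes both the winner and the total amount of dilation. Its density is at most $n$, so it is unlikely to be extremely close to $\theta$. This replaces the usual symmetry-breaking phase. The rest of the analysis converts dilation into time.

**Outline of the paper.** Section 3 proves the Beta representation and Statement 1. Section 4 proves Statements 2 and 3 and Corollary 2. Section 5 proves Theorem 3 and Corollary 4. Standard tools are collected in Appendix A.

## 3 Which opinion wins

From now on, interactions occur at the points of an independent Poisson process of rate $n$. Let $\mathbf X(t)=(X_1(t),X_2(t),U(t))$ be the configuration at real time $t$, and let $S=X_1+X_2$. The transition rates are

| change | $x_1\to x_1+1$ | $x_2\to x_2+1$ | $x_1\to x_1-1$ | $x_2\to x_2-1$ |
|---|---|---|---|---|
| rate | $ux_1/n$ | $ux_2/n$ | $qx_1x_2/n$ | $x_1x_2/n$ |

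We denote the generator by $\mathcal L$. Let $\zeta$ be the time at which one opinion disappears, and let $\tau\ge\zeta$ be the time of consensus. The chain is finite, $S$ stays positive, and consensus is always reachable. Hence $\mathbb E[\tau]<\infty$. Given $T$, the variable $n\tau$ is a sum of $T$ independent standard exponentials, so

$$\mathbb E[T]=n\,\mathbb E[\tau],\qquad \mathbb E[(\tau-T/n)^2]=\mathbb E[T]/n^2. \tag{3}$$

Define the dilation rate and its integral by

$$\rho(\mathbf x)=\frac{(1+q)x_1x_2}{n(s-1)},\qquad A(t)=\int_0^t\rho(\mathbf X(r))\,dr,\qquad A=A(\zeta),$$

where $\rho=0$ if $x_1x_2=0$. The following identity underlies all our results.

**Lemma 5.** *Fix $y\in[0,1]$ and regard $F_{\mathbf x}(y)$ as a function of $\mathbf x$. If $x_1,x_2\ge1$, then*
$$\mathcal LF_{\mathbf x}(y)=-\rho(\mathbf x)\,(y-\theta)\,\beta_{\mathbf x}(y).$$
*If $x_1x_2=0$, then $\mathcal LF_{\mathbf x}(y)=0$.*

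*Proof.* The second claim holds because an extinct opinion never returns. For the first, index $F$ by the two supports and omit $y$. Adding one trial to $\mathrm{Bin}(s-1,y)$ gives

$$\begin{aligned}
F_{x_1+1,x_2}-F_{x_1,x_2}&=-(1-y)\Pr[\mathrm{Bin}(s-1,y)=x_1]=-\frac{y(1-y)\beta_{\mathbf x}}{x_1},\\
F_{x_1,x_2+1}-F_{x_1,x_2}&=y\Pr[\mathrm{Bin}(s-1,y)=x_1-1]=\frac{y(1-y)\beta_{\mathbf x}}{x_2}.
\end{aligned}$$

These changes occur at rates $ux_1/n$ and $ux_2/n$, so their contributions cancel. Removing one trial and using (1) gives

$$F_{x_1-1,x_2}-F_{x_1,x_2}=\frac{(1-y)\beta_{\mathbf x}}{s-1},\qquad F_{x_1,x_2-1}-F_{x_1,x_2}=-\frac{y\,\beta_{\mathbf x}}{s-1}.$$

Therefore $\mathcal LF_{\mathbf x}=\frac{x_1x_2}{n(s-1)}\big(q(1-y)-y\big)\beta_{\mathbf x}$. The claim follows from $q(1-y)-y=-(1+q)(y-\theta)$. ∎

Next we deduce the exact joint law of the winner and $A$.

**Lemma 6.** *Let $x_1,x_2\ge1$. Set $W=1$ if Opinion 1 wins and $W=0$ otherwise. Then*
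$$Y:=\theta+(W-\theta)e^{-A}$$
*has the distribution $\mathrm{Beta}(x_1,x_2)$. In particular, $\Pr[A>a]\le2ne^{-a}$ for all $a>0$.*

*Proof.* For an integer $k\ge1$, let

$$M_k(\mathbf x)=(1-\theta)^k-\int_0^1k(y-\theta)^{k-1}F_{\mathbf x}(y)\,dy .$$

This equals $(1-\theta)^k$ if $x_2=0$ and $(-\theta)^k$ if $x_1=0$. Otherwise, integration by parts shows that $M_k(\mathbf x)=\int_0^1(y-\theta)^k\beta_{\mathbf x}(y)\,dy$.

Lemma 5 now gives $\mathcal LM_k=k\rho M_k$. By Lemma 11, $e^{-kA(t)}M_k(\mathbf X(t))$ is a bounded martingale. Its final value is $(Y-\theta)^k$, so

$$\mathbb E[(Y-\theta)^k]=\int_0^1(y-\theta)^k\beta_{\mathbf x}(y)\,dy\qquad\text{for all }k\ge1.$$

Since $Y\in[0,1]$, these moments determine its law. Finally, $A>a$ implies $|Y-\theta|<e^{-a}$, and the tail bound follows from (1). ∎

*Proof of Statement 1.* By the definition of $Y$, Opinion 2 wins if and only if $Y\le\theta$. By Lemma 6 this has probability $F_{\mathbf x}(\theta)$. ∎

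To obtain the estimates after Theorem 1, note that

$$\Pr[\mathrm{Bin}(s,\theta)>x_1]\le F_{\mathbf x}(\theta)\le\Pr[\mathrm{Bin}(s,\theta)\ge x_1].$$

We have $x_1-s\theta=\Delta/(1+q)$ and $s\theta(1-\theta)=qs/(1+q)^2$. The Berry–Esseen theorem then gives (2), and Hoeffding's inequality gives the bound $e^{-\Delta^2/(2s)}$.

## 4 Time until either opinion wins

In this section we convert the information on $A$ into bounds on $T$. We treat high-probability bounds first, then expectations, and finally the worst case.

### 4.1 Bounds with high probability

The rate $\rho$ can be small, so a bound on $A$ alone does not bound $\zeta$. The next lemma closes this gap. Let $\nu(\mathbf x)=(u+x_1+qx_2)/n$.

**Lemma 7.** *For all $\gamma,a,t>0$,*
$$\Pr\big[\zeta>t\text{ and }\nu(\mathbf X(r))\ge\gamma\text{ for all }r\le t\big]\le2ne^{-a}+n^3e^{3a-2\gamma t/5}.$$

*Proof.* Let $\Psi(\mathbf x)=x_1x_2/\big(s(s+1)(s+2)\big)$, and suppose $x_1,x_2\ge1$. Increasing $x_i$ multiplies $\Psi$ by $(1+1/x_i)\frac{s}{s+3}$, and decreasing $x_i$ multiplies it by $(1-1/x_i)\frac{s+2}{s-1}$. Summing over the four transitions and using $s\ge2$, we get

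$$\frac{\mathcal L\Psi}{\Psi}=-\frac un\cdot\frac s{s+3}+3\rho-\frac{s+2}{s-1}\cdot\frac{x_1+qx_2}n\le3\rho-\frac25\nu .$$

After time $\zeta$, the potential stays zero. By Lemma 11,

$$\Psi(\mathbf X(t))\exp\Big(\frac25\int_0^t\nu(\mathbf X(r))\,dr-3A(t)\Big)$$

is a nonnegative supermartingale. While both opinions are present, $1/(3n^3)\le\Psi\le1/4$. By Markov's inequality, the event in the lemma occurs together with $A\le a$ with probability at most $n^3e^{3a-2\gamma t/5}$. Lemma 6 bounds $\Pr[A>a]$. ∎

*Proof of Statement 2.* Let $c'=c+3$. We first choose $\gamma\le1$ such that, with probability at least $1-2n^{-c'}$, we have $\nu\ge\gamma$ throughout $[0,\zeta)$.

For the first bound, take $\gamma=(q+1/n)/2$. This works deterministically, since $\nu\ge\max\{q,1/n\}$ before $\zeta$.

For the second bound, assume $x_1\ge6c'\ln n$. Take $\gamma=(q+x_1/s)/5$ and let $y=x_1/(2s)$. If $y\le q$, then $\nu\ge q\ge\gamma$. Otherwise $y>\theta$, and Lemma 5 shows that $F_{\mathbf X(t)}(y)$ is a nonnegative supermartingale. Its initial value is at most $e^{-x_1/6}\le n^{-c'}$ by Lemma 12(a). Thus, with probability at least $1-2n^{-c'}$, it never reaches $1/2$. On this event, Lemma 12(b) gives $X_1>(S-1)y$ at all times. Then $n\nu\ge U+X_1\ge(n-1)y$, and so $\nu\ge\max\{q,y/2\}\ge\gamma$.

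In both cases, apply Lemma 7 with $a=(c'+1)\ln n$ and $t'=\frac5{2\gamma}(4c'+6)\ln n$. Including the event that $\nu$ drops below $\gamma$, we get $\Pr[\zeta>t']\le5n^{-c'}$.

Once only one opinion is left,

$$\mathcal L\Big(\frac us\Big)=\frac{us}n\Big(\frac{u-1}{s+1}-\frac us\Big)=-\frac u{s+1}\le-\frac12\cdot\frac us .$$

Nonzero values of $u/s$ lie in $[1/n,n]$. Hence $\Pr[\tau-\zeta>t'']\le n^2e^{-t''/2}=n^{-c'}$ for $t''=2(c'+2)\ln n$. With $t=t'+t''=O(\gamma^{-1}\ln n)$, we obtain

$$\Pr[\tau>t]\le6n^{-c'}. \tag{4}$$

By Lemma 12(a), more than $2nt$ interactions occur by time $t$ with probability at most $e^{-nt/3}\le n^{-c'}$. Therefore $\Pr[T>2nt]\le7n^{-c'}\le n^{-c}$. ∎

### 4.2 Bounds in expectation

We first show that $I$ is a potential with additive drift.

**Lemma 8.** *We have $I(\mathbf x)=\mathbb E\int_0^\zeta\lambda(\mathbf X(t))\,dt$ for a function $\lambda$ that satisfies $\max\{\rho,\,s/(2n)\}\le\lambda\le8$ whenever $x_1,x_2\ge1$.*

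*Proof.* The function $I$ vanishes if $x_1x_2=0$. Otherwise Lemma 5 gives $\mathcal LI=-\lambda$, where

$$\lambda(\mathbf x)=\rho(\mathbf x)\,\mathbb E\Big[\frac1{B(1-B)+1/n}\Big],\qquad B\sim\mathrm{Beta}(x_1,x_2).$$

The identity follows from Dynkin's formula. The denominator is at most 1, so $\lambda\ge\rho$.

Since $x_1x_2\ge s-1$, both $1/n$ and $\mathbb E[B(1-B)]=\frac{x_1x_2}{s(s+1)}$ are at most $\frac{x_1x_2}{s(s-1)}$. Jensen's inequality gives $\lambda\ge\rho\cdot\frac{s(s-1)}{2x_1x_2}\ge\frac s{2n}$.

For the upper bound, use

$$\frac1{y(1-y)+1/n}\le\frac1{y+1/n}+\frac1{1-y+1/n}.$$

We have $\mathbb E[1/(B+1/n)]\le2n/x_1$. This is immediate for $x_1=1$, and otherwise it follows from $\mathbb E[1/B]=(s-1)/(x_1-1)$. The second term is symmetric. Hence $\lambda\le\rho\cdot\frac{2ns}{x_1x_2}\le\frac{4s}{s-1}\le8$. ∎

*Proof of Statement 3.* By (3), it suffices to estimate $\mathbb E[\tau]$. Write $I=I(\mathbf x)$.

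As a function of the configuration, $N$ decreases by one at rate at most $u\le N$. It increases by one at rate at most $\min\{x_1,x_2\}\le N$. Hence $|\mathcal LH_N|\le1$. Since $N=0$ at consensus, Dynkin's formula gives $\mathbb E[\tau]\ge H_N$. Lemma 8 gives $\mathbb E[\tau]\ge I/8$.

For the upper bound, we split $\tau=\int_0^\tau(U+S)/n\,dt$ into three parts. The transition rates give $\mathcal LH_{s-1}=u/n-\rho$. By Dynkin's formula and Lemma 8,

$$\mathbb E\int_0^\tau\frac Un\,dt=H_{n-1}-H_{s-1}+\mathbb E[A]\le H_N+I,\qquad \mathbb E\int_0^\zeta\frac Sn\,dt\le2I .$$

In particular, $\mathbb E[\zeta]\le H_N+3I$. Between $\zeta$ and $\tau$ we have $N=u$ and $\mathcal LH_N=-s/n$. Therefore

$$\mathbb E\int_\zeta^\tau\frac Sn\,dt=\mathbb E\big[H_{N(\mathbf X(\zeta))}\big]\le H_N+\mathbb E[\zeta]\le2H_N+3I .$$

The three bounds sum to $3H_N+6I$. ∎

### 4.3 The worst case

*Proof of Corollary 2.* Let $L=\ln(2+\theta n)/(\theta+1/n)$. Since $q/2\le\theta\le q$, the first claim says that the maximum is $\Theta(nL)$. Also $\ln n=O(L)$, because $\ln(2+z)/(1+z)$ is decreasing.

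For the upper bound, it suffices to show $I=O(L)$. By (1), the difference quotient in $I$ is at most

$$\min\Big\{n,\frac1{|y-\theta|}\Big\}\le\frac2{|y-\theta|+1/n}.$$

The interval $[3/4,1]$ therefore contributes $O(\ln n)$. On $[0,3/4]$ the integrand is at most $8/(ab)$, where $a=|y-\theta|+1/n$ and $b=y+1/n$. For $y\le2\theta$, use $\frac1{ab}=\frac1{a+b}(\frac1a+\frac1b)$ and $a+b\ge\theta+1/n$. This part contributes $O(L)$. For $y\ge2\theta$ we have $a\ge b/2$, so this part contributes at most $16/(\theta+1/n)=O(L)$.

For the tail bound, let $V(\mathbf x)=x_2$ if $x_1=1$, and $V(\mathbf x)=0$ otherwise. If $x_1=1$, then

$$\mathcal LV=\frac{ux_2}n-\frac{x_2}n-x_2\cdot\frac{u+qx_2}n\ge-(q+1/n)V .$$

The inequality is trivial in all other configurations. One interaction changes $V$ by $\mathcal LV/n$ in expectation. Moreover, $V\le n-1$, with equality at $(1,n-1,0)$, and $V=0$ at consensus. From this configuration we thus have

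$$\Pr[T>t]\ge\Big(1-\frac{q+1/n}n\Big)^{\lfloor t\rfloor}\ge e^{-2(q+1/n)t/n},$$

using $1-z\ge e^{-2z}$ on $[0,3/4]$. Integrating over $t$ gives $\mathbb E[T]=\Omega(nL)$ when $\theta n\le4$.

If $\theta n>4$, start with $u=0$ and $x_1=\lfloor\theta n/2\rfloor\ge2$. Then $\mathbb E[Y]\le\theta/2$, so Opinion 2 wins with probability at least $1/2$. Attach a stubbornness coin to every interaction. For Opinion 2 to win, each initial supporter of Opinion 1 must initiate an interaction whose coin allows it to yield. These events occur at rate $q$, independently for different agents. All $x_1$ of them have occurred by time $(\ln x_1)/q$ with probability $(1-1/x_1)^{x_1}\le1/e$. Hence $\mathbb E[\tau]\ge(1/2-1/e)(\ln x_1)/q=\Omega(L)$. ∎

## 5 Proof of Theorem 3

In this section $p\in[0,1)$ and $\varepsilon>0$ are fixed, and constants may depend on them. We consider an arbitrary sequence of initial configurations with $x_1,x_2\ge\varepsilon n$, which yields uniformity in $\mathbf x$.

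Let $m=\lfloor n^{1/4}\rfloor$, and let $\sigma$ be the first time at which $\min\{X_1,X_2\}=m$. Before $\sigma$, we express time in terms of $A(t)$. After $\sigma$, we compare the process with a system of independent particles.

**Lemma 9.** *With probability $1-o(1)$, the following statements hold.*

- *(a) $U(\sigma)=O(m\ln n)$.*
- *(b) If $X_2(\sigma)=m$, then $U(\sigma)/m=(1+q)\ln(n/m)+O(\ln\ln n)$.*
- *(c) $\sigma=\Lambda A(\sigma)+w(\mathbf X(\sigma))-w(\mathbf x)+o(1)$.*

*Proof.* By (4), $\tau\le C\ln n$ with probability $1-o(1)$, for some constant $C$. Let $R_i=u/x_i$ and $\ell=\ln^2n$. Let $\sigma'$ be the minimum of $\sigma$, $C\ln n$, and the first time at which $\max\{R_1,R_2\}>\ell$.

For a smooth function $\varphi(x_1,x_2)$, with $u=n-x_1-x_2$, write

$$\dot\varphi=\frac{x_1(u-qx_2)}n\,\partial_1\varphi+\frac{x_2(u-x_1)}n\,\partial_2\varphi .$$

Consider $\varphi\in\{\ln x_1,\ln x_2,\ln s,R_1,R_2\}$, and let $\mu=\min\{x_1,x_2\}$. Before $\sigma'$, the total jump rate is at most $u+2\mu=O(\ell\mu)$. Within distance one of the current configuration, the first derivatives of $\varphi$ are $O(\ell/\mu)$ and the second derivatives are $O(\ell/\mu^2)$.

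Taylor's theorem gives $\mathcal L\varphi=\dot\varphi+O(\ell^2/m)$. The martingale of Lemma 11, stopped at $\sigma'$, has variance $O(\ell^3\ln n/m)$. By Doob's inequality, with probability $1-o(1)$ all five functions satisfy

$$\sup_{t\le\sigma'}\Big|\varphi(\mathbf X(t))-\varphi(\mathbf x)-\int_0^t\dot\varphi(\mathbf X(r))\,dr\Big|\le n^{-1/10}. \tag{5}$$

Assume from now on that (5) holds and that $\tau\le C\ln n$.

For (a), we compute

$$\dot R_1=\frac{(1+q)x_2-R_1(n-qx_2)}n\le2,\qquad \dot R_2=\frac{(1+q)x_1-R_2(n-x_1)}n\le2 .$$

Thus $R_i\le1/\varepsilon+2C\ln n+1<\ell$ up to and including time $\sigma'$, for large $n$. It follows that $\sigma'=\sigma$, and (a) holds.

For (b), let $D=R_2+(1+q)\ln(x_2/n)$. Using $u=R_2x_2$, we find

$$\dot D=(q-R_2)R_2\,x_2/n .$$

Let $t'$ be the supremum of the times $t\le\sigma$ with $R_2(t)\le1$, or $t'=0$ if there is no such time. Jumps of $R_2$ are $o(1)$, so $D(t')\le R_2(t')=O(1)$. On $(t',\sigma]$ we have $\dot D\le0$. By (5), $D(\sigma)\le O(1)$.

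Next, let $t''$ be the supremum of the times $t\le\sigma$ with $X_2(t)\ge n/\ln^3n$. Then $D(t'')\ge-O(\ln\ln n)$. On $(t'',\sigma]$ we have $\dot D\ge-R_2^2x_2/n\ge-O(1/\ln n)$, and this interval has length $O(\ln n)$. Hence $D(\sigma)\ge-O(\ln\ln n)$, which proves (b).

For (c), we use $\Lambda-1/q-1=1$ and $\rho/s\le1/n$ to obtain

$$\dot w=\Lambda\Big(\frac un-\rho\,\frac{s-1}s\Big)-\frac{u-qx_2}{qn}-\frac{u-x_1}n=1-\Lambda\rho+O(1/n).$$

Integrating up to $\sigma$ and applying (5) proves (c). ∎

We now analyze the process from the configurations provided by Lemma 9.

**Lemma 10.** *Start from a sequence of configurations with $u=O(m\ln n)$.*

- *(a) If $x_2=m$ and $u/m=(1+q)\ln(n/m)+o(\ln n)$, then $\tau-\ln((1+q)m\ln n)$ converges in distribution to $G$.*
- *(b) If $x_1=m$ and $p>0$, then $q\tau-\ln(Km)$ converges in distribution to $G$.*

*In both cases, with probability $1-o(1)$ the majority opinion wins and $A\le n^{-1/2}$.*

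*Proof.* Let $Z$ be the support of the initial minority opinion. Set $(\delta,\kappa)=(1,q)$ in case (a) and $(\delta,\kappa)=(q,1)$ in case (b).

Consider the following system of independent particles, started with $m$ minority particles and $u$ undecided ones. A minority particle becomes undecided at rate $\delta$. Until then, it creates further undecided particles at rate $\kappa$. An undecided particle disappears at rate 1. We first determine the time $\tilde\tau$ at which this system becomes empty.

Let $h(t)$ be the probability that a given initial minority particle, or one of its children, is still present at time $t$. Then

$$\Pr[\tilde\tau\le t]=(1-e^{-t})^u\,(1-h(t))^m. \tag{6}$$

Suppose the particle becomes undecided at time $t-r$. It is present at time $t$ with probability $e^{-r}$. Independently, the number of its remaining children is Poisson with mean $\kappa(e^{-r}-e^{-t})$. Consequently,

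$$e^{\delta t}h(t)=1+\delta\int_0^te^{\delta r}f_t(r)\,dr,\qquad f_t(r)=1-(1-e^{-r})\exp\big(-\kappa(e^{-r}-e^{-t})\big).$$

Here $0\le f_t(r)\le(1+\kappa)e^{-r}$ and $f_t(r)=(1+\kappa)e^{-r}+O(e^{-2r}+e^{-t})$.

In case (a), this gives $e^th(t)=(1+q)t+O(1)$. For fixed $g$ and $t=\ln((1+q)m\ln n)+g$, we get

$$ue^{-t}+mh(t)=me^{-t}\big((1+q)\ln n+o(\ln n)\big)\to e^{-g}.$$

In case (b), we have $\delta=q<1$. Dominated convergence, the substitution $z=e^{-r}$, and integration by parts give

$$\lim_{t\to\infty}e^{qt}h(t)=1+q\int_0^1z^{-q-1}\big(1-(1-z)e^{-z}\big)\,dz=K .$$

For $t=(\ln(Km)+g)/q$, we get $mh(t)\to e^{-g}$ and $ue^{-t}=O(m^{1-1/q}\ln n)\to0$. In both cases, (6) converges to $\exp(-e^{-g})$.

It remains to compare the particles with the true process $(Z,U)$. The true process has the same three transitions, with rates multiplied by $1-(Z+U)/n$. It also has the transition $(Z,U)\to(Z+1,U-1)$ at rate $UZ/n$. We can therefore couple the two so that, while they agree, they separate at rate at most $3(Z+U)^2/n$.

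The expected number of particles that ever exist is $m+u+\kappa m/\delta=O(m\ln n)$. So, with probability $1-o(1)$, there are never more than $n^{1/3}$ particles and $\tilde\tau\le\ln^2n$. The probability of a separation within these limits is at most $3n^{-1/3}\ln^2n$.

Thus, with probability $1-o(1)$, we have $\tau=\tilde\tau\le\ln^2n$, the majority wins, and $Z\le m$ throughout. Since $\rho\le2Z/n$, this also gives $A\le2m\ln^2n/n\le n^{-1/2}$ for large $n$. ∎

*Proof of Theorem 3.* Let $p>0$. Define the complementary events $\mathcal E_1=\{X_2(\sigma)=m\}$ and $\mathcal E_2=\{X_1(\sigma)=m\}$. Set

$$\delta_1=1,\quad b_1=\ln((1+q)m\ln n),\qquad \delta_2=q,\quad b_2=\frac{\ln(Km)}q,$$

and write $\mathrm{Gum}(g)=\exp(-e^{-g})$.

Lemma 10 holds along every sequence of configurations allowed by Lemma 9, and its limit distribution is continuous. The convergence is therefore uniform over these configurations and in $g$. The strong Markov property at $\sigma$ gives, uniformly in $t$,

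$$\Pr[\text{Opinion } i\text{ wins},\ \tau\le t]=\mathbb E\big[\mathbf 1_{\mathcal E_i}\,\mathrm{Gum}\big(\delta_i(t-\sigma-b_i)\big)\big]+o(1). \tag{7}$$

Outside an event of probability $o(1)$, the following holds on $\mathcal E_i$. By Lemma 10, Opinion $i$ wins and $A=A(\sigma)+o(1)$. By Lemma 9(a), $w(\mathbf X(\sigma))=\ln(n/m)/\delta_i+o(1)$. By the definition of $Y$, we have $A=\ln\frac{1-\theta}{Y-\theta}$ for $i=1$ and $A=\ln\frac\theta{\theta-Y}$ for $i=2$. Substituting into Lemma 9(c) yields

$$\sigma+b_i=t_i(Y)+o(1).$$

The function $\mathrm{Gum}$ is bounded and Lipschitz. In (7) we may thus replace $\sigma+b_i$ by $t_i(Y)$, the event $\mathcal E_1$ by $\{Y>\theta\}$, and $\mathcal E_2$ by $\{Y<\theta\}$. Since $Y\sim\mathrm{Beta}(x_1,x_2)$ by Lemma 6, this proves both formulas with $\tau$ in place of $T/n$.

By (3) and Corollary 2, $\tau-T/n\to0$ in probability. The right-hand sides are Lipschitz in $t$, so the formulas hold for $T/n$ as well.

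The treatment of $\mathcal E_1$ did not use $p>0$. For $p=0$, it also covers $\mathcal E_2$ after exchanging the opinions. ∎

*Proof of Corollary 4.* The variable $B$ has mean $\theta+\Delta/((1+q)s)$ and variance $O(1/n)$. By (1) and Stirling's formula, its density is $O(\sqrt n)$. Hence $\ln|B-\theta|/\ln n\to-1/2$ in probability. Since $w(\mathbf x)=O(1)$, Theorem 3 gives the leading constants $\Lambda/2+1=2+\frac1{2q}$ and $\Lambda/2+1/q=1+\frac3{2q}$. ∎

## 6 Conclusion

For two opinions, one Beta variable determines the winner of the stubborn USD and controls its convergence time. For constant $p<1$ and linear supports, starting at the threshold costs only a constant factor in time, which Corollary 4 makes explicit.

**Open questions.** Theorem 3 requires constant $p<1$ and linear supports. A limit law for $1-p=\Theta(1/n)$ with few stubborn agents would need a different argument. The extension to more opinions, proposed in [5], also remains open. Lemma 5 uses that the two opinions lose supporters in the fixed ratio $q:1$, whereas with three opinions the corresponding ratios depend on the configuration.

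## A Auxiliary Results

**Lemma 11** (see [10, 11]). *Let $\mathbf X$ be a finite continuous-time Markov chain with rates $Q(\mathbf x,\mathbf x')$ and generator $\mathcal Lf(\mathbf x)=\sum_{\mathbf x'}Q(\mathbf x,\mathbf x')(f(\mathbf x')-f(\mathbf x))$. For every function $f$,*
$$f(\mathbf X(t))-f(\mathbf X(0))-\int_0^t\mathcal Lf(\mathbf X(r))\,dr$$
*is a martingale. It has mean zero at every integrable stopping time (Dynkin's formula). In state $\mathbf x$, its predictable quadratic variation grows at rate $\sum_{\mathbf x'}Q(\mathbf x,\mathbf x')(f(\mathbf x')-f(\mathbf x))^2$.*

*If $\mathcal Lf\le gf$ for a function $g$, then $f(\mathbf X(t))\exp\big(-\int_0^tg(\mathbf X(r))\,dr\big)$ is a supermartingale. It is a martingale if $\mathcal Lf=gf$.*

**Lemma 12.**

- *(a) (Chernoff.) If $Z$ is binomial or Poisson with mean at most $\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$.*
- *(b) ([12].) $\Pr[\mathrm{Bin}(k,y)\ge\lfloor ky\rfloor]\ge1/2$.*
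- *(c) (Hoeffding.) $\mathrm{Bin}(k,y)$ deviates from $ky$ by at least $d\ge0$ in a given direction with probability at most $e^{-2d^2/k}$.*
- *(d) (Berry–Esseen.) For $0<y<1$, the distribution function of the standardized $\mathrm{Bin}(k,y)$ differs from $\Phi$ by $O\big(1/\sqrt{ky(1-y)}\big)$, uniformly.*
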